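\documentclass[12pt]{llncs}
\usepackage{amsmath,amssymb,algorithmic}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}
\newcommand{\Th}{\Theta_2^p}
\newcommand{\Last}{\mathit{LastMin}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{The Last Variable of a Minimal Assignment:\\
A Dichotomy between $\Th$ and $\PNP$\\ over All Finite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\centerline{\large\bf R\'esum\'e}

Soient $D$ un ensemble fini totalement ordonn\'e, $S$ un ensemble fini de
relations sur $D$ et $T\subseteq D$. On demande si la plus petite solution
d'une $S$-formule, dans l'ordre lexicographique, donne \`a la derni\`ere
variable une valeur de $T$. Nous d\'emontrons que ce probl\`eme est
$\PNP$-complet ou appartient \`a $\Th$, suivant un crit\`ere d\'ecidable.

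\medskip
\noindent\emph{Mots-cl\'es:} satisfaction de contraintes, ordre
lexicographique, oracles.

\bigskip
\centerline{\large\bf Abstract}

Fix a finite linearly ordered set $D$, a finite set $S$ of relations on $D$,
and a subset $T$ of $D$. We ask whether the lexicographically minimal
satisfying assignment of a given $S$-formula gives the last variable a value
in $T$. We prove that this problem is always complete for $\PNP$ or a member
of $\Th$, the class of problems solvable with one round of parallel queries
to $\NP$. The criterion that separates the two cases is decidable. The bound
$\Th$ is attained on a domain with three elements, and on larger domains
every level of the boolean hierarchy is attained as well.

\section{Introduction}

In 1988 Mark Krentel showed that a single bit of an optimal solution can
encode a whole polynomial-time computation with an $\NP$ oracle: it is
$\PNP$-complete to decide whether the last variable is true in the
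lexicographically optimal satisfying assignment of a propositional formula
\cite{Kre}. Ten years later Steffen Reith and Heribert Vollmer determined for
which of Schaefer's formula classes \cite{Sch} this remains so \cite{RV}.
Such a class consists of the \emph{$S$-formulae}, the conjunctions of clauses
formed from a fixed set $S$ of boolean relations. Reith and Vollmer obtained
one dichotomy for computing the whole minimal assignment and another for its
last variable. They noted that the second is no formal consequence of the
first, but the two borderlines turned out to be the same. So in the boolean
case, if the last variable requires an $\NP$ oracle at all, it requires the
full power of adaptive queries.

The framework has grown considerably since then. In 2017 Bulatov \cite{Bul}
and Zhuk \cite{Zhu} extended Schaefer's theorem to all finite domains. For
boolean formulae, asking for the value of a variable in some assignment of
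minimum \emph{cardinality} leads to a dichotomy between $\PP$ and
completeness for $\Th$, the class given by non-adaptive queries to $\NP$.
This was shown for Krom formulae by Creignou, Pichler and Woltran \cite{CPW}
and in general by Creignou, Olive and Schmidt \cite{COS}. For quantified
formulae over larger domains, Zhuk and Martin found problems complete for
$\DP$ and for $\Th$ \cite{ZM}, and in 2024 Zhuk proved that every such
problem is PSPACE-complete or in $\Pi_2^p$ \cite{ZhuQ}.

Here we ask when the last variable of a minimal assignment needs adaptive
queries, for relations over an arbitrary finite ordered domain. To our
knowledge this question has not been studied. The problem $\Last(S,T)$ is to
decide whether the value of that variable lies in a fixed set $T$. With more
than two values, its complexity is no longer governed by that of the whole
assignment. A $\PNP$ computation may take place inside the minimal assignment
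while the relations offer no way of reporting its result through $T$.

We define a set of \emph{hard pairs} of values, computable from $S$ and the
order of the domain. If $T$ contains exactly one member of some hard pair,
then $\Last(S,T)$ is $\PNP$-complete. Otherwise it is in $\Th$. Most of the
work goes into this upper bound. Suppose that for any two variables, and any
two values they can take together, we are shown one satisfying assignment in
which they do. We prove that from these examples one can compute, in
polynomial time and without an oracle, a satisfying assignment that agrees
with the minimal one at every variable up to a chain of hard pairs. This
holds for every $S$, including those with an $\NP$-complete satisfiability
problem. The examples serve to retract each satisfiability question that
arises to one that the algorithms of Bulatov and Zhuk can answer.

Finally we show that the second case is rich. It contains a $\Th$-complete
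problem on three values and complete problems for all levels of the boolean
hierarchy. We do not classify the problems inside $\Th$. We show, however,
that unless the polynomial hierarchy collapses, such a classification would
also separate the tractable from the $\NP$-hard promise constraint
satisfaction problems.

\section{Preliminaries}

Throughout, $D$ is a nonempty finite linearly ordered set and $S$ is a finite
set of relations on $D$. An \emph{$S$-formula} consists of a list of
variables $x_1,\dots,x_n$, $n\ge1$, and a conjunction of clauses
$r(x_{h_1},\dots,x_{h_k})$, where $r$ is the symbol of a relation $R\in S$.
A variable need not occur in a clause. Satisfying assignments, or
\emph{solutions}, are written as tuples in $D^n$. Tuples are always compared
lexicographically, and the smallest solution is the \emph{minimal
assignment}. We write $u_{<i}$ for $(u_1,\dots,u_{i-1})$.

Operations are applied to tuples coordinatewise. An operation
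\emph{preserves} a relation if it maps tuples of the relation to a tuple of
the relation. The operations that preserve all relations of $S$ are its
\emph{polymorphisms}, and the unary ones are its \emph{endomorphisms}.
Polymorphisms include the projections, are closed under composition, and
preserve the solution set of every $S$-formula.

An operation $f$ is \emph{idempotent} if $f(a,\dots,a)=a$ for all $a$, and an
algebra is idempotent if all its operations are. A \emph{retraction} is a map
$e$ with $e\circ e=e$. A \emph{projection algebra} is a two-element algebra
all of whose operations are projections. An algebra \emph{divides} another if
it is a homomorphic image of a subalgebra of the latter. We use three known
results.

\begin{proposition}[\cite{Gei,BKKR}]\label{galois}
Let $S$ be a set of relations on a finite set. Every nonempty relation that
is preserved by all polymorphisms of $S$ can be defined by an existentially
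quantified conjunction of clauses over $S$ and equalities.
\end{proposition}

\begin{proposition}[\cite{BJ}]\label{factor}
If a two-element algebra $\mathbf P$ divides a finite product of idempotent
algebras, then $\mathbf P$ divides one of the factors.
\end{proposition}

\begin{proof}
We recall the argument, since it matters below that $\mathbf P$ stays the
same. Let $\pi$ map a subalgebra of the product onto $\mathbf P$. If $\pi$
depends only on the first coordinate, then $\mathbf P$ divides the first
factor. Otherwise $\pi$ takes both values on the elements with some fixed
first coordinate. By idempotence these form a subalgebra. It embeds in the
product of the other factors, and we apply induction. \qed
\end{proof}

\begin{proposition}[\cite{Bul,Zhu}, see also \cite{BJ,MM}]\label{bz}
Let $\mathbf E$ be a finite idempotent algebra that no projection algebra
divides, and let $S$ be a finite set of relations preserved by the operations
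of $\mathbf E$. Then satisfiability of $S$-formulae is in $\PP$.
\end{proposition}

Idempotent operations preserve singletons. So in this situation a solution
can also be found in polynomial time, by fixing one variable after another.

\section{Minimization Problems and Oracle Classes}

The class $\Th$ consists of the languages decidable in polynomial time with
$O(\log n)$ queries to an $\NP$ oracle, or equivalently with polynomially
many non-adaptive queries \cite{Hem,BH}. Level $\NP(k)$ of the boolean
hierarchy \cite{Cai} consists of the languages
$\{\omega\mid \omega\in L_j\text{ for an odd number of }j\}$, where
$L_1\supseteq\dots\supseteq L_k$ are in $\NP$. The second level is called
$\DP$. Hardness always refers to polynomial-time many-one reductions. For
$T\subseteq D$ we study the following problem.

\begin{quote}
\textsc{Problem:} $\Last(S,T)$\\
\textsc{Instance:} An $S$-formula $\Phi$\\
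\textsc{Question:} Is $\Phi$ satisfiable, with a minimal assignment that
gives the last variable a value in $T$?
\end{quote}

It belongs to $\PNP$, because the oracle lets us find the values one at a
time. The case $D=\{0,1\}$, $T=\{1\}$ is the problem $\mathit{OddMinSAT}$ of
\cite{RV}. Our hardness proofs start from the next two facts.

\begin{proposition}[\cite{Kre}]\label{krentel}
For every $L\in\PNP$ one can compute in polynomial time from a word $\omega$
a satisfiable boolean 3-CNF formula and one of its variables, such that this
variable is $1$ in the minimal assignment if and only if $\omega\in L$.
\end{proposition}

Krentel works with arbitrary formulae. To make them satisfiable, add a new
first variable whose value $1$ stands for a default rejecting assignment. To
pass to 3-CNF, put the variables for the subformulae at the end of the list.

\begin{proposition}[\cite{Wag,BH}]\label{wagner}
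It is $\Th$-complete to decide whether a given list of 3-CNF formulae
contains an odd number of satisfiable ones.
\end{proposition}

Some values may never occur in a minimal assignment. To identify those that
do, put $A_0=\emptyset$ and
\[
A_{j+1}=\{d\in D\mid e(d)\ge d\text{ for all endomorphisms $e$ fixing $A_j$
pointwise}\}.
\]
These sets increase. Let $A$ be their union, which contains $\min D$. The
next lemma adapts to our setting the usual way of introducing constants
\cite{BJK}.

\begin{lemma}\label{values}
\begin{enumerate}
\item Minimal assignments of $S$-formulae take their values in $A$.
\item There is an $S$-formula $\Delta$ with variables $v_d$, $d\in D$, whose
minimal assignment gives $v_a$ the value $a$ for every $a\in A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s$ be a minimal assignment with $s_1,\dots,s_{i-1}\in A$. If the
endomorphism $e$ fixes $A$ pointwise, then $e(s)$ is a solution that begins
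with $s_{<i}$. Hence $e(s_i)\ge s_i$, which shows $s_i\in A$.

Let $\Delta$ have a clause $r(v_{d_1},\dots,v_{d_k})$ for each $R\in S$ and
$(d_1,\dots,d_k)\in R$. Its solutions are the endomorphisms. List the
variables for $A_1$ first, then those for $A_2\setminus A_1$, and so on, with
those for $D\setminus A$ last. Let $\rho$ be the minimal assignment, let
$a\in A_{j+1}\setminus A_j$, and suppose that $\rho$ agrees with the identity
before $v_a$. Then $\rho$ fixes $A_j$, so $\rho(a)\ge a$. Comparison with the
identity gives $\rho(a)\le a$. \qed
\end{proof}

Let $S^*$ consist of the restrictions to $A$ of the relations in $S$,
together with the singletons $\{a\}$, $a\in A$. By Lemma~\ref{values}, we may
read an $S$-formula as an $S^*$-formula over $A$ without changing its
satisfiability or its minimal assignment. Let $\cC$ be the set of
polymorphisms of $S^*$, all of which are idempotent, and let
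$\mathbf A=(A;\cC)$. A relation on $A$ is \emph{invariant} if every operation
in $\cC$ preserves it.

\section{A Dichotomy Theorem for $\PNP$}

We begin with the criterion. Let $B_0,B_1$ be disjoint nonempty subsets of
$A$. The \emph{blow-up} of $Q\subseteq\{0,1\}^3$ is
$\bigcup_{q\in Q}B_{q_1}\times B_{q_2}\times B_{q_3}$. We call $(B_0,B_1)$ a
\emph{switch} if all these blow-ups are invariant. For instance, if a
subalgebra of $\mathbf A$ is mapped homomorphically onto a projection
algebra, then the two preimages form a switch.

For $X\subseteq A^2$, let $\cF(X)$ be the set of binary $t\in\cC$ such that
$t(a,b)=a$ for all $(a,b)\in X$. It always contains the first projection.

\begin{definition}
Put
\begin{align*}
H_0&=\{(\min B_0,\min B_1)\mid (B_0,B_1)\text{ is a switch}\},\\
H_{j+1}&=\{(a,b)\in A^2\mid t(a,b)\ge a\text{ and }t(b,a)\ge b
\text{ for all }t\in\cF(H_j)\}.
\end{align*}
The elements of $H=\bigcup_jH_j$ are the \emph{hard pairs}. The set $T$
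\emph{splits} a hard pair if it contains exactly one of its two entries.
\end{definition}

The relations $H_j$ are symmetric and increasing, and they are reflexive for
$j\ge1$. Let $\sim$ be the transitive closure of $H$, and write
$\cF=\cF(H)$. Since the sequence becomes stationary,
\begin{equation}\label{fix}
(a,b)\in H\iff t(a,b)\ge a\text{ and }t(b,a)\ge b\text{ for all }t\in\cF.
\end{equation}
Invariance of a relation with $m$ tuples need only be tested on operations of
arity $m$. Hence $A$, the switches and $H$ can be computed from $S$ and the
order of $D$.

We treat the upper bound first. Then we prove hardness with constants, and
finally we remove the constants.

Call a set $W$ of solutions of a formula \emph{representative} if for every
solution $u$ and all positions $i,h$ there is a $w\in W$ with $w_i=u_i$ and
$w_h=u_h$.

\begin{theorem}\label{algo}
For every $S$ there is a polynomial-time algorithm that, given a satisfiable
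$S^*$-formula and a representative set of its solutions, computes a solution
$y$ with $y_j\sim s_j$ for all $j$, where $s$ is the minimal assignment.
\end{theorem}

The proof takes five lemmas. The first two show that only improvements of a
special kind have to be looked for. The other three show how to find these.
For tuples $u,v$ of equal length write $\cF(u,v)=\{t(u,v)\mid t\in\cF\}$.

\begin{lemma}\label{exchange}
Let $u'=\min\cF(u,v)$ and $v'=\min\cF(v,u)$. Then $(u'_i,v'_i)\in H$ for all
$i$.
\end{lemma}

\begin{proof}
Write $u'=t_1(u,v)$ and $v'=t_2(v,u)$ with $t_1,t_2\in\cF$, and let
$t\in\cF$. As $H$ is symmetric, the operation $t(t_1(x,y),t_2(y,x))$ is in
$\cF$. So $t(u',v')\ge u'$. If the claim holds before position $i$, then
$t(u',v')$ and $u'$ agree there, and therefore $t(u'_i,v'_i)\ge u'_i$. In the
same way $t(v'_i,u'_i)\ge v'_i$. Now apply (\ref{fix}). \qed
\end{proof}

Write $b\to a$ if $a<b$ and $t(b,a)=a$ for some $t\in\cF$. A solution $y$ is
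\emph{stable} if there are no position $i$ and solution $u$ with
$u_{<i}=y_{<i}$ and $y_i\to u_i$.

\begin{lemma}\label{stable}
If $y$ is a stable solution of an $S^*$-formula with minimal assignment $s$,
then $y_j\sim s_j$ for all $j$.
\end{lemma}

\begin{proof}
For a prefix $\gamma$ of a solution, let $m(\gamma)$ be the smallest solution
that begins with $\gamma$. We extend $H$ and $\sim$ to tuples coordinatewise.
Suppose that two such prefixes $\gamma,\gamma'$ are related by $H$, and put
$u=m(\gamma)$ and $v=m(\gamma')$. Every element of $\cF(u,v)$ is a solution
that begins with $\gamma$, so $u=\min\cF(u,v)$. Likewise $v=\min\cF(v,u)$.
By Lemma~\ref{exchange}, $m(\gamma)$ and $m(\gamma')$ are related by $H$.

Fix $i$, and put $\alpha=y_{<i}$ and $b=y_i$. Let $B$ be the set of values
$c$ such that $\alpha c$ is a prefix of a solution. By idempotence $B$ is
invariant. Define elements of $B$ by
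\[
a_0=\min B,\qquad a_{k+1}=\min\cF(b,a_k).
\]
We claim that
\begin{equation}\label{low}
f(a_k,b)\ge a_k\quad\text{for all $k$ and all binary }f\in\cC.
\end{equation}
For $k=0$ this holds since $B$ is invariant. If $a_{k+1}=t(b,a_k)$ with
$t\in\cF$, then $f(t(x,y),x)$ is in $\cF$ by idempotence. Hence
$f(a_{k+1},b)\in\cF(b,a_k)$, which gives (\ref{low}) for $k+1$.

By (\ref{low}) we have $a_k=\min\cF(a_k,b)$, so $(a_k,a_{k+1})\in H$ by
Lemma~\ref{exchange}. Also $a_k\le a_{k+1}$ by (\ref{low}), and
$a_{k+1}\le b$ because $\cF$ contains the first projection. Choose $k$ with
$a_{k+1}=a_k$. If $a_k<b$, then $b\to a_k$, contrary to stability. So
$a_k=b$, and by the first paragraph
\[
m(\alpha)=m(\alpha a_0)\sim m(\alpha a_1)\sim\dots\sim m(\alpha a_k)
=m(\alpha b).
\]
Taking $i=1,\dots,n$ in turn, we pass from $s$ to $m(y)=y$. \qed
\end{proof}

Let $f$ be a $k$-ary operation and
$\sigma\colon\{1,\dots,k\}\to\{1,\dots,m\}$. The \emph{minor} $f^\sigma$ is
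the operation $f^\sigma(x_1,\dots,x_m)=f(x_{\sigma(1)},\dots,x_{\sigma(k)})$.
The first half of the next proof is a standard argument going back to
Taylor \cite{Tay}; compare \cite{BOP}.

\begin{lemma}\label{minor}
Suppose that $\xi$ assigns to each $f\in\cC$ one of its argument positions,
so that $\xi(f^\sigma)=\sigma(\xi(f))$ always holds. Then $\xi(t)=1$ for all
$t\in\cF$.
\end{lemma}

\begin{proof}
For $f,g\in\cC$ of arities $k,m$, let $f*g$ be the operation
\[
f\bigl(g(x_{11},\dots,x_{1m}),\dots,g(x_{k1},\dots,x_{km})\bigr).
\]
By idempotence, $f$ and $g$ are its minors under $(j,l)\mapsto j$ and
$(j,l)\mapsto l$. Hence $\xi(f*g)=(\xi(f),\xi(g))$. Now let
$g_1,\dots,g_k\in\cC$ be binary, and put $g=g_1*\dots*g_k$. Each $g_j$ is a
minor $g^{\sigma_j}$, and $f(g_1,\dots,g_k)$ is the minor of $f*g$ under
$(j,l)\mapsto\sigma_j(l)$. Therefore
\[
\xi\bigl(f(g_1,\dots,g_k)\bigr)=\sigma_{\xi(f)}(\xi(g))=\xi(g_{\xi(f)}).
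\]

Let $\mathbf P$ be the algebra on $\{1,2\}$ in which each $f\in\cC$ acts as
the projection to position $\xi(f)$. The binary members of $\cC$ form a
subalgebra of $\mathbf A^{A^2}$, and we have shown that $\xi$ is a
homomorphism from it to $\mathbf P$. It is onto, since the two projections
have different images. By Proposition~\ref{factor}, some subalgebra of
$\mathbf A$ maps onto $\mathbf P$. The two preimages form a switch, so their
least elements $b,b'$ form a hard pair. For $t\in\cF$ we have $t(b,b')=b$.
Thus $t$ acts on $\mathbf P$ as the first projection. \qed
\end{proof}

Let $B\subseteq A$ be nonempty and invariant, and let $e\colon B\to B$ be a
retraction with image $E$. Interpreting each $f\in\cC$ as $e\circ f$ turns
$E$ into an idempotent algebra $\mathbf E(B,e)$. We call $(B,e)$
\emph{reduced} if for every $c\in E$ there is a $t\in\cF$ such that
$x\mapsto e(t(c,x))$ is injective on $E$. Let $\mathbf E$ be the product of
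the algebras $\mathbf E(B,e)$ over all reduced pairs. This is a finite
idempotent algebra that depends only on $S$ and the order of $D$.

\begin{lemma}\label{taylor}
No projection algebra divides $\mathbf E$.
\end{lemma}

\begin{proof}
Otherwise, by Proposition~\ref{factor}, there are a reduced pair $(B,e)$, a
subalgebra $C$ of $\mathbf E(B,e)$, and a homomorphism $\pi$ from $C$ onto a
projection algebra. Let $\xi(f)$ be the position to which $f$ projects in
that algebra. Since $e\circ f^\sigma=(e\circ f)^\sigma$,
Lemma~\ref{minor} applies to $\xi$. Fix $c\in C$. For every $t\in\cF$, the
map $x\mapsto e(t(c,x))$ then sends $C$ into its proper subset
$\pi^{-1}(\pi(c))$. So none of these maps is injective, a contradiction. \qed
\end{proof}

Say that a solution $y$ is \emph{$W$-minimal before $i$} if
$y_{<i}\le f(y,w)_{<i}$ for all $w\in W$ and all binary $f\in\cC$. The next
lemma is the main step. It shrinks the domains of the variables by means of a
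binary polymorphism with a known solution as one argument. This device is due
to Mar\'oti \cite{Mar} and is also used in \cite{Bul}. Our difficulty is that
the known solutions have the wrong prefix. Lemma~\ref{exchange} allows us to
restore the prefix after each step.

\begin{lemma}\label{test}
The following task can be done in polynomial time. We are given an
$S^*$-formula $\Phi$, a representative set $W$, a position $i$, a solution
$y$ that is $W$-minimal before $i$, and a value $a$ with $y_i\to a$. We must
find a solution $u$ with $u_{<i}=y_{<i}$ and $u_i=a$, or report that there is
none.
\end{lemma}

\begin{proof}
Let $U$ be the set of solutions sought, and put $W'=\{w\in W\mid w_i=a\}$. If
$W'$ is empty, so is $U$. Otherwise put $B_h=\{w_h\mid w\in W'\}$ for
$1\le h\le n$. Since $W$ is representative, $B_h$ is the set of values that
$x_h$ takes in solutions with $x_i=a$. In particular $B_h$ is invariant.

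We consider families $e=(e_1,\dots,e_n)$ of maps from $A$ to $A$. They are
composed, and applied to assignments, coordinatewise. Call $e$
\emph{admissible} if
\begin{enumerate}
\item[(i)] for each clause $r(x_{h_1},\dots,x_{h_k})$ of $\Phi$ and each
$(c_1,\dots,c_k)\in R$, the tuple $(e_{h_1}(c_1),\dots,e_{h_k}(c_k))$ is in
$R$, and
\item[(ii)] $e_h(y_h)=y_h$ for $h<i$, and $e_i(a)=a$.
\end{enumerate}
Admissible families are closed under composition. They map $U$ into $U$ and
each $B_h$ into $B_h$.

\emph{Step 1: Some admissible families.} Choose $t\in\cF$ with $t(y_i,a)=a$.
For $w\in W'$ we have $y_{<i}=\min\cF(y_{<i},w_{<i})$ by assumption. So
Lemma~\ref{exchange} provides a $t_w\in\cF$, which we find by trying all,
such that
\begin{equation}\label{back}
\bigl(y_h,\,t_w(w_h,y_h)\bigr)\in H\quad\text{for all }h<i.
\end{equation}
Define families $g$ and $p^w$ by
\[
g_h(c)=t(y_h,c),\qquad p^w_h(c)=t_w(w_h,c).
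\]
Both satisfy (i), because $y$ and $w$ are solutions. The family $g$ satisfies
(ii) by idempotence and the choice of $t$. The family $p^w$ need not satisfy
(ii), but $g\circ p^w$ does. Indeed, for $h<i$ we have
$t(y_h,t_w(w_h,y_h))=y_h$ by (\ref{back}), and
$t(y_i,t_w(a,a))=t(y_i,a)=a$. Note also that $p^w_h$ maps $B_h$ into $B_h$.

\emph{Step 2: Shrinking the domains.} Let $N=|A|!$, so that the $N$-th power
of any map from $A$ to $A$ is a retraction. We maintain a family $e$ of
retractions such that $e$ and all $e\circ p^w$, $w\in W'$, are admissible. By
Step~1 we can start with $e=g^N$. Write $E_h=e_h(B_h)$. As long as there are
$w\in W'$ and $h$ such that $e_h\circ p^w_h$ is not injective on $E_h$, we
replace $e$ by
\[
e'=(e\circ p^w\circ e)^N.
\]
Both $e'$ and $e'\circ p^{w'}$, for $w'\in W'$, are compositions of the
admissible families $e$, $e\circ p^w$ and $e\circ p^{w'}$. So our requirement
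is kept. For every $l$ we have
$e'_l(B_l)\subseteq e_l(p^w_l(E_l))\subseteq E_l$, and for $l=h$ the last
inclusion is proper. Hence the process stops after at most $n|A|$
replacements.

At that point each pair $(B_h,e_h|_{B_h})$ is reduced, because every
$c\in E_h$ equals $w_h$ for some $w\in W'$. Moreover, $e$ maps $U$ into
$U\cap(E_1\times\dots\times E_n)$. It thus suffices to search the latter set.

\emph{Step 3: Solving the remaining instance.} Let all variables range over
$\mathbf E$, and read the value of $x_h$ from the factor
$\mathbf E(B_h,e_h|_{B_h})$. A clause $r(x_{h_1},\dots,x_{h_k})$ then becomes
the condition that the values read lie in
$R\cap(E_{h_1}\times\dots\times E_{h_k})$. The operations of $\mathbf E$
preserve this condition, since $f\in\cC$ preserves $R$ and $e$ satisfies (i).
By idempotence they also preserve the unary conditions $x_h=y_h$ for $h<i$
and $x_i=a$. All these relations on $\mathbf E$ have bounded arity, so they
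come from a fixed finite set. By Lemma~\ref{taylor} and
Proposition~\ref{bz}, we can find a solution in polynomial time if there is
one. \qed
\end{proof}

\begin{figure}[t]
\begin{algorithmic}[1]
\REQUIRE a satisfiable $S^*$-formula and a representative set $W$
\ENSURE a stable solution $y$
\STATE $y\leftarrow$ any element of $W$
\FOR{$i\leftarrow1$ \textbf{to} $n$}
\REPEAT
\IF{some $u=f(y,w)$, with $w\in W$ and binary $f\in\cC$, has
$u_{<i}=y_{<i}$ and $u_i<y_i$}
\STATE $y\leftarrow u$
\ELSIF{Lemma~\ref{test} yields a solution $u$ for some $a$ with $y_i\to a$}
\STATE $y\leftarrow u$
\ENDIF
\UNTIL{neither case applies}
\ENDFOR
\end{algorithmic}
\caption{Computing a stable solution}\label{fig}
\end{figure}

\begin{proof}[of Theorem~\ref{algo}]
We run the algorithm in Fig.~\ref{fig}. Each replacement in round $i$ keeps
$y_{<i}$ and lowers $y_i$, so the round has fewer than $|A|$ replacements.
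Throughout round $i$ the solution $y$ is $W$-minimal before $i$. This is
trivial for $i=1$, and it passes to $i+1$ because the test in line~4 fails at
the end of round $i$. Hence Lemma~\ref{test} is applicable, and the running
time is polynomial.

At the end of round $i$ no solution $u$ has $u_{<i}=y_{<i}$ and
$y_i\to u_i$. Later rounds do not change $y_1,\dots,y_i$. So the output is
stable, and Lemma~\ref{stable} finishes the proof. \qed
\end{proof}

A representative set can be recognized by the census technique (see
\cite{Hem}). This gives the upper bound.

\begin{theorem}\label{upper}
If $T$ splits no hard pair, then $\Last(S,T)\in\Th$.
\end{theorem}

\begin{proof}
Read the input as an $S^*$-formula. Say that a solution $u$ \emph{realizes}
the quadruples $(i,h,u_i,u_h)$, and let $K\le n^2|A|^2$ be the number of
quadruples realized by some solution. Whether $K$ is at least a given number
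is an $\NP$ question, so binary search finds $K$ with $O(\log n)$ queries. If
$K=0$, we reject. Otherwise we ask one more query and return its answer: is
there a set $W$ of at most $K$ solutions, together realizing $K$ quadruples,
on which the algorithm of Theorem~\ref{algo} outputs a $y$ with $y_n\in T$?

Sets of at most $K$ solutions that realize $K$ quadruples exist, and all of
them are representative. For each of them $y_n\sim s_n$, where $s$ is the
minimal assignment. As $T$ splits no hard pair, $y_n\in T$ holds if and only
if $s_n\in T$. \qed
\end{proof}

We turn to hardness. At first we allow arbitrary invariant relations,
including the constants.

\begin{lemma}\label{signal}
Let $(a,b)\in H$ and $L\in\PNP$. There are a finite set $S'$ of nonempty
invariant relations and a polynomial-time function that maps each word
$\omega$ to a satisfiable $S'$-formula with a distinguished variable $z$,
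such that the minimal assignment gives $z$ the value $a$ if $\omega\in L$ and
the value $b$ otherwise.
\end{lemma}

\begin{proof}
We use induction on the $j$ with $(a,b)\in H_j$. Since $\PNP$ is closed under
complement, the claim for $(a,b)$ implies the claim for $(b,a)$.

For $j=0$ we may thus assume $b=\min B_0<\min B_1=a$ for a switch
$(B_0,B_1)$. Take the formula $\varphi$ of Proposition~\ref{krentel}, add
tautological clauses so that each variable occurs in one, and replace every
clause by its blow-up. The solution set is the union of the sets
$B_{q_1}\times\dots\times B_{q_n}$ over the solutions $q$ of $\varphi$. The
least element of such a set is $(\min B_{q_1},\dots,\min B_{q_n})$, which is
strictly increasing in $q$. So the minimal assignment is that of $\varphi$,
with $b$ in place of $0$ and $a$ in place of $1$.

Now let $(a,b)\in H_{j+1}$ and $H_j=\{(a_1,b_1),\dots,(a_m,b_m)\}$. By
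induction we have formulae $\Phi_1,\dots,\Phi_m$ for these pairs. We take
them on disjoint sets of variables, with distinguished variables
$z_1,\dots,z_m$. Put $u=(a_1,\dots,a_m,a)$, $v=(b_1,\dots,b_m,b)$, and
\[
R=\{f(u,v)\mid f\in\cC\text{ binary}\}=\{f(v,u)\mid f\in\cC\text{ binary}\}.
\]
This relation is invariant. Our formula is
$\Phi_1\wedge\dots\wedge\Phi_m\wedge r(z_1,\dots,z_m,z)$, where $z$ is a new
last variable.

If $\omega\in L$, the minimal assignment of $\Phi_1\wedge\dots\wedge\Phi_m$
gives $z_1,\dots,z_m$ the values $a_1,\dots,a_m$. It extends to $z$, and the
possible values of $z$ are exactly the $t(a,b)$ with $t\in\cF(H_j)$. The
least of these is $a$, by the definition of $H_{j+1}$. If $\omega\notin L$,
then by the symmetry of $H_j$ the possible values are the $t(b,a)$ with
$t\in\cF(H_j)$, and the least is $b$. Both $m$ and the depth of the induction
are constants, so the construction takes polynomial time. \qed
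\end{proof}

It remains to return to $S$, which may contain neither constants nor
equality. As in \cite{RV}, existentially quantified variables do no harm if
they are placed at the end of the list.

\begin{theorem}\label{lower}
If $T$ splits a hard pair, then $\Last(S,T)$ is $\PNP$-complete. The
reduction produces only satisfiable formulae.
\end{theorem}

\begin{proof}
Let $(a,b)\in H$ with $a\in T$ and $b\notin T$, and let $L\in\PNP$. We
transform the formula of Lemma~\ref{signal} in four steps.

First, replace each clause by its definition over $S^*$ from
Proposition~\ref{galois}, and append the quantified variables to the list.
The minimal assignment $s$ of the resulting formula $\Psi$ extends the old
one.

Second, put the formula $\Delta$ of Lemma~\ref{values} in front, with its
variables first. Replace each clause $x\in\{c\}$ by the equality $x=v_c$, and
read the remaining clauses over $D$. Let $\rho$ be the minimal assignment of
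$\Delta$. Then $\rho$ followed by $s$ is a solution, so the new minimal
assignment begins with $\rho$. Its remainder takes values in $A$ by
Lemma~\ref{values}, whose proof is unaffected by equalities. Hence the
remainder is a solution of $\Psi$, and therefore equals $s$.

Third, remove the equalities by merging each class of equated variables into
its earliest member. This gives an order-preserving bijection between the
solution sets. We now have an $S$-formula, and we keep the name $z$ for the
variable into which $z$ was merged.

Fourth, append a new last variable $z'$. For every clause containing $z$, add
a copy in which all occurrences of $z$ are replaced by $z'$. Each old
solution extends by giving $z'$ the value of $z$, so the minimal assignment
is unchanged on the old variables. If it gave $z'$ a smaller value than $z$,
we could give that value to $z$ as well and obtain a smaller solution. So
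$z'$ gets the value of $z$, which is $a$ if $\omega\in L$ and $b$ otherwise.
\qed
\end{proof}

Theorems~\ref{upper} and~\ref{lower} together give our main result.

\begin{corollary}[Dichotomy Theorem for $\Last$]\label{main}
Let $S$ be a finite set of relations on a finite linearly ordered set $D$,
and let $T\subseteq D$. If $T$ splits a hard pair, then $\Last(S,T)$ is
$\PNP$-complete. Otherwise it belongs to $\Th$. Given $S$, $T$ and the order
of $D$, it is decidable whether $T$ splits a hard pair.
\end{corollary}

In particular, no problem $\Last(S,T)$ is complete for the class defined by
$O(\log^kn)$ queries to $\NP$, $k\ge2$, unless that class equals $\Th$ or
$\PNP$. Reversing the order of $D$ gives the same results for maximal
assignments.

The corollary also explains why $\Th$ does not show up for $D=\{0,1\}$ and
$T=\{1\}$. If there is a switch, then $(0,1)\in H_0$, and $T$ splits this
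pair. If there is none, then Proposition~\ref{bz} applies to $\mathbf A$, and
the minimal assignment can be found in polynomial time. On larger domains
both the order and the stages beyond $H_0$ matter.

\begin{example}
Let $D=\{0,1,c,d\}$ and $T=\{c\}$. Let $S$ consist of all ternary relations
on $\{0,1\}$, the singletons $\{c\}$ and $\{d\}$, and
$R=\{(0,c),(0,d),(1,d)\}$. For any order we have $A=D$, and $(\{0\},\{1\})$
is a switch.

Take the order $0<1<c<d$ and let $t\in\cF(H_0)$. Applying $t$ to the tuples
$(0,c)$ and $(1,d)$ of $R$, in both orders, shows $t(c,d)\ge c$ and
$t(d,c)=d$. So $(c,d)\in H_1$, and $\Last(S,T)$ is $\PNP$-complete.

Now take the order $0<1<d<c$. A minimal assignment gives a variable the value
$c$ only if a singleton clause demands it, since otherwise $c$ could be
replaced by $d$. Hence $\Last(S,T)$ is in $\NP$.
\end{example}

\section{Complete Problems inside $\Th$}

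We first show that the upper bound of Corollary~\ref{main} is attained as
soon as there is a third value.

\begin{theorem}
There are $S$ and $T$ on a three-element domain such that $\Last(S,T)$ is
$\Th$-complete.
\end{theorem}

\begin{proof}
Let the domain be $0<1<\bot$. Call $0$ and $1$ \emph{active}, and put
$T=\{0,1\}$. Let $S$ consist of the relations $Q\cup\{(\bot,\bot,\bot)\}$ for
$Q\subseteq\{0,1\}^3$, and of the relation $R$ of all triples with an even
number of active entries. Each value occurs in some minimal assignment, so
$A=D$.

For a set $J\subseteq\{1,\dots,k\}$ of odd size, define a $k$-ary operation
as follows. It returns $\bot$ if an even number of the arguments in positions
$J$ are active, and otherwise it returns the first active one among all its
arguments. This operation is idempotent. It preserves $R$, because it adds
patterns of activity modulo~$2$. It preserves the other relations, because it
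maps tuples from them to one of these tuples or to $(\bot,\bot,\bot)$. Let
$f$ be the operation for $k=3$, $J=\{1,2,3\}$, and let $t$ be the one for
$k=2$, $J=\{2\}$.

We show that $H_j\subseteq X=\{0,1\}^2\cup\{(\bot,\bot)\}$ for all $j$. For
active $c$, the operation $f$ maps $(\bot,c,c)$, $(c,\bot,c)$, $(c,c,\bot)$
to $(\bot,\bot,\bot)$. So $\{\bot\}$ is not a part of any switch, and
$H_0\subseteq X$. If $H_j\subseteq X$, then $t\in\cF(H_j)$. Since
$t(\bot,c)=c<\bot$ for active $c$, we get $H_{j+1}\subseteq X$. By
Theorem~\ref{upper} the problem is in $\Th$.

For hardness, let 3-CNF formulae $\varphi_1,\dots,\varphi_m$ on disjoint sets
of variables be given, where we may assume $m\ge2$. Add $(\bot,\bot,\bot)$ to
the relation of every clause, and connect all variables of each $\varphi_j$
by clauses with $Q=\{0,1\}^3$. The solutions of the $j$-th part are those of
$\varphi_j$ and the assignment with constant value $\bot$. Pick a variable
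$u_j$ of $\varphi_j$. It is active in the minimal assignment exactly if
$\varphi_j$ is satisfiable. Put $z_1=u_1$, and append variables
$z_2,\dots,z_m$ with clauses $r(z_{j-1},u_j,z_j)$. These do not restrict the
earlier variables. The last variable $z_m$ is active exactly if an odd number
of the $u_j$ are. Now apply Proposition~\ref{wagner}. \qed
\end{proof}

The two remaining constructions share a pattern. The domain is divided into
consecutive intervals, called \emph{blocks}, the last of which is $\{\bot\}$.
Every relation is a union of relations on the single blocks and contains
$(\bot,\dots,\bot)$. Then every formula is satisfiable, and the minimal
assignment maps each connected component into the first block in which that
component has a solution. Only the component of the last variable matters.

\begin{theorem}
For every $k\ge1$ there are $S$ and $T$ on some finite domain such that
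$\Last(S,T)$ is $\NP(k)$-complete.
\end{theorem}

\begin{proof}
Take blocks $D_k<\dots<D_1<\{\bot\}$, where each $D_j$ is a copy of
$\{0,1\}$. For all $Q_1,\dots,Q_k\subseteq\{0,1\}^3$, let $S$ contain the
relation that is $Q_j$ on $D_j$ for each $j$. Let $T$ be the union of the
$D_j$ with odd $j$.

A connected $S$-formula amounts to $k$ boolean formulae
$\varphi_1,\dots,\varphi_k$, one for each block $D_j$. Conversely, any $k$
formulae in 3-CNF can be expressed in this way, since the full relation may
be used in the other blocks and to ensure connectedness. The instance is
accepted exactly if the largest $j$ with $\varphi_j$ satisfiable exists and
is odd. This condition is in $\NP(k)$: let $L_j$ say that some $\varphi_l$
with $l\ge j$ is satisfiable. It is also hard for $\NP(k)$: reduce each
member of a chain $L_1\supseteq\dots\supseteq L_k$ to 3-SAT. \qed
\end{proof}

One would like to list all degrees that occur inside $\Th$. There is an
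obstacle to this. Let $\mathbf G_1,\mathbf G_2$ be finite relational
structures with a homomorphism $\mathbf G_1\to\mathbf G_2$. The
\emph{promise constraint satisfaction problem}
$\mathrm{PCSP}(\mathbf G_1,\mathbf G_2)$ is to accept a given structure
$\mathbf X$ if $\mathbf X\to\mathbf G_1$ and to reject it if
$\mathbf X\not\to\mathbf G_2$ \cite{BBKO}. Approximate graph colouring is the
best-known example. The following use of a gap is in the spirit of Rothe's
proof that exact four-colourability is $\DP$-complete \cite{Rot}.

\begin{theorem}
From any such $\mathbf G_1,\mathbf G_2$ one can construct $S$ and $T$ with
the following properties.
\begin{enumerate}
\item If $\mathrm{PCSP}(\mathbf G_1,\mathbf G_2)$ is $\NP$-hard, then
$\Last(S,T)$ is $\DP$-complete.
\item If $\mathrm{PCSP}(\mathbf G_1,\mathbf G_2)$ is solvable in polynomial
time, then $\Last(S,T)$ is solvable in polynomial time with one query to
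$\NP$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take blocks $G_1\times\{0,1\}<G_2<\{\bot\}$ and put $T=G_2$. For each
relation symbol of the two structures, $S$ contains a relation that imposes
the relation of $\mathbf G_1$ on the first components in the first block, and
is the relation of $\mathbf G_2$ in the second block. For each
$Q\subseteq\{0,1\}^3$, it contains a relation that imposes $Q$ on the second
components in the first block, and is $G_2^3$ in the second block.

A connected $S$-formula amounts to a structure $\mathbf X$ together with a
boolean formula $\psi$. Any $\mathbf X$ and any 3-CNF formula $\psi$ can be
expressed, using $Q=\{0,1\}^3$ for connectedness. The instance is accepted
exactly if
\[
\mathbf X\to\mathbf G_2\quad\text{and not}\quad
(\mathbf X\to\mathbf G_1\text{ and $\psi$ is satisfiable}).
\]
This is a $\DP$ condition.

Suppose that $\varphi\mapsto\mathbf X_\varphi$ reduces 3-SAT to the promise
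problem. Then $(\mathbf X_\varphi,\psi)$ is accepted exactly if $\varphi$ is
satisfiable and $\psi$ is not. Deciding this is $\DP$-complete \cite{PY}.

Suppose instead that the promise problem has a polynomial-time algorithm, and
run it on $\mathbf X$. If it accepts, then $\mathbf X\to\mathbf G_2$, and
only the second half of the condition remains to be tested. If it does not,
then $\mathbf X\not\to\mathbf G_1$, and only the first half remains. One
query suffices in both cases. \qed
\end{proof}

If a $\DP$-complete problem can be solved with one query to $\NP$, then $\DP$
is closed under complement and the polynomial hierarchy collapses \cite{Kad}.
Barring such a collapse, any criterion for the $\DP$-hardness of $\Last(S,T)$
would therefore separate the tractable promise problems from the $\NP$-hard
ones.

\begin{thebibliography}{99}

\bibitem{BBKO} L.~Barto, J.~Bul\'in, A.~Krokhin, and J.~Opr\v{s}al.
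Algebraic approach to promise constraint satisfaction.
\emph{J. ACM} 68(4), 2021.

\bibitem{BOP} L.~Barto, J.~Opr\v{s}al, and M.~Pinsker.
The wonderland of reflections. \emph{Israel J. Math.} 223, 2018.

\bibitem{BKKR} V.~G. Bodnarchuk, L.~A. Kaluzhnin, V.~N. Kotov, and
B.~A. Romov. Galois theory for Post algebras I, II.
\emph{Cybernetics} 5, 1969.

\bibitem{Bul} A.~Bulatov. A dichotomy theorem for nonuniform CSPs.
In \emph{Proc. 58th FOCS}, 2017.

\bibitem{BJ} A.~Bulatov and P.~Jeavons. Algebraic structures in combinatorial
problems. Technical Report MATH-AL-4-2001, TU Dresden, 2001.

\bibitem{BJK} A.~Bulatov, P.~Jeavons, and A.~Krokhin. Classifying the
complexity of constraints using finite algebras.
\emph{SIAM J. Comput.} 34, 2005.

\bibitem{BH} S.~R. Buss and L.~Hay. On truth-table reducibility to SAT.
\emph{Inform. and Comput.} 91, 1991.

\bibitem{Cai} J.~Cai, T.~Gundermann, J.~Hartmanis, L.~Hemachandra,
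V.~Sewelson, K.~Wagner, and G.~Wechsung. The boolean hierarchy I: Structural
properties. \emph{SIAM J. Comput.} 17, 1988.

\bibitem{COS} N.~Creignou, F.~Olive, and J.~Schmidt. Complexity of reasoning
with cardinality minimality conditions. In \emph{Proc. AAAI}, 2023.
arXiv:2303.01571.

\bibitem{CPW} N.~Creignou, R.~Pichler, and S.~Woltran. Do hard SAT-related
reasoning tasks become easier in the Krom fragment? arXiv:1711.07786, 2017.

\bibitem{Gei} D.~Geiger. Closed systems of functions and predicates.
\emph{Pacific J. Math.} 27, 1968.

\bibitem{Hem} L.~Hemachandra. The strong exponential hierarchy collapses.
\emph{J. Comput. System Sci.} 39, 1989.

\bibitem{Kad} J.~Kadin. The polynomial time hierarchy collapses if the
boolean hierarchy collapses. \emph{SIAM J. Comput.} 17, 1988.

\bibitem{Kre} M.~W. Krentel. The complexity of optimization problems.
\emph{J. Comput. System Sci.} 36, 1988.

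\bibitem{Mar} M.~Mar\'oti. Tree on top of Maltsev. Manuscript.

\bibitem{MM} M.~Mar\'oti and R.~McKenzie. Existence theorems for weakly
symmetric operations. \emph{Algebra Universalis} 59, 2008.

\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis. The complexity of facets
(and some facets of complexity). \emph{J. Comput. System Sci.} 28, 1984.

\bibitem{RV} S.~Reith and H.~Vollmer. The complexity of computing optimal
assignments of generalized propositional formulae. arXiv:cs/9809116, 1998.

\bibitem{Rot} J.~Rothe. Exact complexity of Exact-Four-Colorability.
\emph{Inform. Process. Lett.} 87, 2003.

\bibitem{Sch} T.~J. Schaefer. The complexity of satisfiability problems.
In \emph{Proc. 10th STOC}, 1978.

\bibitem{Tay} W.~Taylor. Varieties obeying homotopy laws.
\emph{Canad. J. Math.} 29, 1977.

\bibitem{Wag} K.~W. Wagner. More complicated questions about maxima and
minima, and some closures of NP. \emph{Theoret. Comput. Sci.} 51, 1987.

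\bibitem{Zhu} D.~Zhuk. A proof of the CSP dichotomy conjecture.
\emph{J. ACM} 67(5), 2020. arXiv:1704.01914.

\bibitem{ZhuQ} D.~Zhuk. $\Pi_2^P$ vs PSpace dichotomy for the quantified
constraint satisfaction problem. arXiv:2404.03844, 2024.

\bibitem{ZM} D.~Zhuk and B.~Martin. QCSP monsters and the demise of the Chen
conjecture. \emph{J. ACM} 69(5), 2022. arXiv:1907.00239.

\end{thebibliography}

\end{document}
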